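# MARKOVIAN GAUSSIAN MIXTURES AS MARGINALS OF GRAPHICAL INTERACTION MODELS

Claude

*Autonomous unpublished manuscript*

The marginal of a conditional Gaussian distribution is, in each cell of the discrete variables, a finite mixture of regular Gaussian distributions. We ask whether such a mixture, when Markovian with respect to an undirected graph, must be the marginal of a graphical interaction model in which its Markov properties appear as separations. For every graph with discrete and continuous vertices we find the smallest number of components per cell for which this fails. The number is 2, 3, 5, 10 or infinite, and it is determined by four induced subgraphs. With continuous variables only, every Markovian mixture of at most nine Gaussian distributions is such a marginal, and some mixture of ten is not, unless all connected components of the graph are complete. We also characterize the graphs for which every Markovian mixture factorizes once negative weights are allowed.

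*AMS subject classifications.* Primary 62H22; secondary 62H05, 62H30.

*Key words and phrases.* Graphical models, CG-distribution, marginalization, Gaussian mixture, latent variable, simplicial collection, factorization.

**0. Introduction.** A mixture of Gaussian distributions is usually interpreted by means of unobserved class variables, and a conditional independence by means of separation in a graph. The graphical interaction models of Lauritzen and Wermuth (1989) have room for both interpretations. Frydenberg (1990) showed that marginalization can damage such a model in two different ways. The Markov property is preserved throughout the model exactly when the removed vertices form a simplicial collection. The conditional Gaussian (CG) form is preserved exactly when they form a strong collection. Removing a collection which is simplicial but not strong therefore produces Gaussian mixtures which are Markovian with respect to the remaining graph.

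The question studied here is whether all Markovian mixtures are produced in this way. In the simplest case, $Y=(Y_1,Y_2,Y_3)$ follows a finite Gaussian mixture and $Y_1\perp Y_3\mid Y_2$. We then ask for two finite class variables $J_1$ and $J_3$ such that $Y$ is Gaussian given $(J_1,J_3)$ and $(Y_1,J_1)\perp(Y_3,J_3)\mid Y_2$. In general we call a distribution *$G$-representable* if it is the marginal of a member of a graphical interaction model obtained by adding a simplicial collection to $G$. Any finite number of discrete and continuous vertices may be added.

Throughout, mixtures are finite, their components are regular, and every cell has positive probability. Every discrete variable has at least two levels. Under these assumptions we prove the following.

1. The smallest number of components per cell in a $G$-Markovian mixture which is not $G$-representable is $2$, $3$, $5$, $10$ or $\infty$. Which value occurs is decided by the presence in $G$ of four induced subgraphs.
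2. In particular, $J_1$ and $J_3$ above always exist if the mixture has at most nine components. They need not exist for ten components, even with unit covariance matrices.
3. Every $G$-Markovian mixture factorizes over the complete sets into mixtures with possibly negative weights if and only if the discrete neighbours of each continuous vertex induce a triangulated graph. This always holds when all variables are continuous.

Earlier work runs from a given model to its marginals. This is true of the marginal graphs and hypergraphs of Castillo, Ferrándiz and Sanmartín (1998), and of the extensions of collapsibility to regression models by Didelez and Edwards (2004) and Liu and Guo (2013). In the opposite direction, the Hammersley–Clifford theorem factorizes a positive Markovian density, but it does not say that the factors of a mixture are mixtures. Factors of that form are convenient in computation [see Sudderth, Ihler, Freeman and Willsky (2003)]. The failures of factorization studied by Geiger, Meek and Sturmfels (2006) are caused by zero probabilities, whereas our densities are strictly positive. We know of no earlier treatment of the present question.

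Several ingredients are classical. Factorization of exponential sums goes back to Ritt (1927). Three of our four counterexamples rest on the polynomial identity used by Hashimoto and Nakayama (1950). Related failures of unique factorization, for short polynomials with nonnegative integer coefficients, were classified by van de Woestijne (2012). The fourth counterexample uses the inequality of Clauser, Horne, Shimony and Holt (1969), which is one of the cycle inequalities of Barahona and Mahjoub (1986).

Section 1 fixes the notation. Section 2 translates representability into a factorization of the density and gives the counterexamples. In Section 3 the Markov property of a mixture is expressed through its prime factors, which leads to the result on negative weights. Section 4 deals with mixtures having few components, and the main theorem is proved in Section 5.

**1. Preliminaries and notation.** We follow the notation of Frydenberg (1990). The undirected graph $G$ has vertex set $V=\Delta\cup\Gamma$, with $\Delta$ discrete and $\Gamma$ continuous. The sample space is $\mathscr X=\mathscr I\times\mathbb R^\Gamma$, where $\mathscr I=\times_{\delta\in\Delta}\mathscr I_\delta$ and $2\le|\mathscr I_\delta|<\infty$. Its points are written $x=(i,y)$, and $i$ is called a *cell*. A *CG-distribution* has a positive density whose logarithm is, in each cell, a polynomial of degree at most two in $y$. The class of $G$-Markovian CG-distributions is $\mathscr M(G)$, and $\mathscr M(G)_A$ is the class of their marginals on $A$. We put $p^0(x)=\text{const}\cdot\exp(-\frac12\sum y_\gamma^2)$.

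Induced subgraphs $G_A$ inherit the types of their vertices. Boundary and closure are denoted by bd and cl, and the empty set counts as complete. A set of vertices is a *simplicial collection* if each of its connected components has a complete boundary. A graph is *triangulated* if it has no chordless cycle of length four or more. For $\gamma\in\Gamma$ and nonempty $S\subset\Gamma$ we write
$$D(\gamma)=\mathrm{bd}(\gamma)\cap\Delta,\qquad D(S)=\bigcap_{\gamma\in S}D(\gamma).$$

A real function $\phi$ on $\mathscr X$ is called *$G$-additive* if $\phi(x)+\phi(x''')=\phi(x')+\phi(x'')$ whenever $x'$, $x''$ and $x'''$ arise from $x$ by changing the first, the second and both of two nonadjacent coordinates. Given a reference point $x^0$, any $\phi$ has the expansion
$$\phi=\sum_{S\subset V}\phi_S,\qquad \phi_S(x)=\sum_{T\subset S}(-1)^{|S\setminus T|}\phi(x_T,x^0_{V\setminus T}).\tag{1.1}$$
Here $\phi_S$ depends only on $x_S$, and it vanishes if $x_\alpha=x^0_\alpha$ for some $\alpha\in S$. We use the Hammersley–Clifford theorem in the following form [Lauritzen (1996), Theorem 3.9 and its proof]. A function $\phi$ is $G$-additive if and only if $\phi_S=0$ for every $S$ which is not complete. A positive continuous density is $G$-Markovian if and only if its logarithm is $G$-additive.

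Let $\mathscr Q$ be the space of real polynomials in $y$ of degree at most two and without constant term, ordered lexicographically by their coefficients. The functions $e^q$, $q\in\mathscr Q$, are linearly independent, as is seen by going to infinity along a generic ray. Their finite linear combinations, called *sums*, form a ring $\mathscr R$. The number of terms in a sum $F$ is denoted by $|F|$. The least term of a product is the product of the least terms, and likewise for the largest, so $\mathscr R$ has no zero divisors.

A nonzero sum is *proper* if all its coefficients are positive, and *monic* if its least term is the constant 1. Dividing $F$ by its least term gives a monic sum $\bar F$. No cancellation occurs when proper sums are multiplied. Hence, for proper $F$ and $F'$,
$$|FF'|\ge|F|+|F'|-1,\tag{1.2}$$
and if $F'$ is monic, every exponent of $F$ is an exponent of $FF'$.

For $\gamma\in\Gamma$, every sum can be written uniquely as $F=\sum_r F_{[r]}e^r$, where $r$ runs through the members of $\mathscr Q$ divisible by $y_\gamma$ and $F_{[r]}$ is free of $y_\gamma$. The nonzero $F_{[r]}$ are the *$\gamma$-slices* of $F$. Let $s(F)$ be the set of $\gamma$ for which $F$ has at least two $\gamma$-slices. By considering the least and the largest $r$ we get, for all nonzero sums,
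$$s(FF')=s(F)\cup s(F').\tag{1.3}$$
A monic sum $F$ is a function of $y_{s(F)}$ alone. In particular, $s(F)$ is then empty only for $F=1$.

A *CG-mixture* is a distribution with a density $p$ such that $F_i=p(i,\cdot)$ is a proper sum for every cell $i$. Each term of $F_i$ is then integrable, so $Y$ given $I=i$ follows a mixture of $|F_i|$ distinct regular Gaussian distributions. The *order* of the mixture is $\max_i|F_i|$. The mixtures of order one are the CG-distributions.

Finally, a *potential* on $C\subset V$ is a function $\psi$ of $x_C$ which is a sum in each cell. It is *proper* if all these sums are proper. A *signed factorization* of $p$ expresses $p$ as a product of potentials on complete sets. The factorization is *proper* if the potentials are.

**2. Representations and counterexamples.**

DEFINITION 2.1. A distribution $P$ on $\mathscr X$ is *$G$-representable* if there is a graph $H$ with finite vertex set $V\cup U$ such that $H_V=G$, $U$ is a simplicial collection in $H$, and $P\in\mathscr M(H)_V$.

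It would make no difference to require only that $V\setminus\{\alpha,\beta\}$ separate $\alpha$ and $\beta$ in $H$ whenever they are nonadjacent in $G$. In that case $H_V$ is a subgraph of $G$ and the components of $U$ have boundaries which are complete in $G$. Adding the missing edges of $G$ to $H$ then gives a graph as in the definition.

LEMMA 2.2. *A distribution is $G$-representable if and only if it has a density with a proper factorization.*

PROOF. Let $q$ be the density of a member of $\mathscr M(H)$. By (1.1), $q$ is a product of proper potentials on complete sets of $H$, each having one term in every cell. For a connected component $B$ of $U$, collect the potentials whose sets meet $B$. Their product is a function of $x_{\mathrm{cl}(B)}$, and no other factor involves $x_B$. The part of its exponent which is quadratic in the continuous variables of $B$ is therefore negative definite. Integrating over these variables and summing over the discrete variables of $B$ gives a proper potential on the complete set $\mathrm{bd}(B)$. Doing this for every $B$ gives a proper factorization of the marginal density.

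Conversely, let $p=\prod_C\psi_C$ be a proper factorization. After splitting some terms into equal parts we may write
$$\psi_C=\sum_{j=1}^{n_C}\exp\phi_C(j,i_C,y_C),$$
where $n_C\ge2$ does not depend on the cell and $\phi_C$ has degree at most two in $y_C$. For each $C$, add to $G$ a discrete vertex with $n_C$ levels and boundary $C$. The function $q=\exp\sum_C\phi_C(j_C,i_C,y_C)$ sums to $p$ over the new variables. It is thus a CG-density, and it is Markovian with respect to the enlarged graph. □

Taking $G$ complete shows that the CG-mixtures are precisely the marginals of CG-distributions. For general $G$ the lemma shows that a $G$-representable distribution is a $G$-Markovian CG-mixture, in agreement with Proposition 3.2 of Frydenberg (1990). We now give examples where the converse fails. In both, $y^*$ is a complex zero of $1+e^y$. All sums in one variable extend to entire functions, and those with a single term have no zeros.

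EXAMPLE 2.3. Let $G$ be the path $\alpha-\gamma-\beta$ with $\gamma$ continuous. Put $z=\exp y_\gamma$ and
$$\begin{pmatrix}M_{00}&M_{01}\\M_{10}&M_{11}\end{pmatrix}=\begin{pmatrix}1+z&1+z^3\\1+z+z^2&1+z^2+z^4\end{pmatrix}=\begin{pmatrix}1+z\\1+z+z^2\end{pmatrix}\begin{pmatrix}1&\;1-z+z^2\end{pmatrix}.$$
If $\alpha$ is continuous, let $e_a^\alpha=\exp(ay_\alpha)$ for $a=0,1$. If $\alpha$ is discrete, let $e^\alpha_0$ and $e^\alpha_1$ be the indicators of two complementary nonempty sets of levels. Define $e^\beta_b$ in the same way, and set
$$p=\text{const}\cdot p^0\sum_{a,b}M_{ab}\,e^\alpha_a\,e^\beta_b .$$
This is a CG-mixture, and it is $G$-Markovian because the matrix has rank one. Its order is 3 if both ends of the path are discrete, 5 if $\alpha$ is continuous and $\beta$ discrete, and 10 if both ends are continuous.

Suppose that $p$ has a proper factorization. Then $\sum M_{ab}e^\alpha_ae^\beta_b=\psi\chi$, with proper potentials $\psi$ on $\{\alpha,\gamma\}$ and $\chi$ on $\{\gamma,\beta\}$. If $\alpha$ is continuous, let $\psi_a$ be the $\alpha$-slice of $\psi$ belonging to $r=ay_\alpha$. If $\alpha$ is discrete, let $\psi_a$ be the value of $\psi$ at a level where $e^\alpha_a=1$. Define $\chi_b$ similarly. These are proper sums in $y_\gamma$ with $\psi_a\chi_b=M_{ab}$.

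Since $|M_{00}|=2$, (1.2) shows that $\psi_0$ or $\chi_0$ has a single term. If $\chi_0$ does, then $\chi_1=\chi_0(1-z+z^2)$ is not proper. If $\psi_0$ does, the identity $\psi_1(1+z)=\psi_0(1+z+z^2)$ fails at $y^*$. So $p$ is not $G$-representable.

EXAMPLE 2.4. Let $G$ consist of a chordless cycle $\delta_1,\dots,\delta_n$ of $n\ge4$ discrete vertices and one continuous vertex adjacent to all of them. Let $\sigma_l$ be a function of $i_{\delta_l}$ taking both of the values $\pm1$. For $l<n$, call the edge $\delta_l\delta_{l+1}$ *frustrated* if $\sigma_l\ne\sigma_{l+1}$. Call the edge $\delta_n\delta_1$ frustrated if $\sigma_n=\sigma_1$. The number of frustrated edges is odd, say $2m(i)+1$. Every set of edges of odd size is the frustrated set for two opposite sign vectors.

As $m$ is a sum of functions on the edges,
$$p(i,y)=\text{const}\cdot(1+e^y)^{m(i)}e^{-y^2/2}$$
is a $G$-Markovian CG-mixture. For $n=4$ it has order 2.

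This density does not even have a signed factorization. If it had, counting the multiplicity of the zero $y^*$ in each potential would give $m=\sum_Cm_C(i_C)$. Here $m_C\ge0$, and $C$ runs through the complete subsets of the cycle. Any configuration on such a set extends to a cell with only one frustrated edge, where $m=0$. Hence every $m_C$ would vanish, whereas $m$ is not identically zero.

Counterexamples pass from induced subgraphs to the whole graph.

LEMMA 2.5. *Let $A\subset V$, and let $\tilde p$ be the density of a $G_A$-Markovian CG-mixture of order $k$ which has no proper factorization. Then $\tilde p\cdot p^0_{V\setminus A}$ is the density of a $G$-Markovian CG-mixture of order $k$ which has no proper factorization. The same holds with "signed" in place of "proper".*

PROOF. The order and the Markov property are clear. Fixing $x_{V\setminus A}$ turns a potential on $C$ into a potential on $C\cap A$, and it preserves properness. A factorization of the product would therefore give one of $\tilde p$. □

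**3. The Markov property of a CG-mixture.** Let $P$ be a CG-mixture with cell densities $F_i$. Let $\Lambda\subset\mathscr Q$ be the additive group generated by the individual terms $cy_\gamma$ and $cy_\gamma y_\mu$ of all exponents of all $F_i$. It is a free abelian group of finite rank. The sums with exponents in $\Lambda$ therefore form a ring $\mathscr R_\Lambda$ of Laurent polynomials. This ring has unique factorization, and its units are the sums with one term. It is mapped into itself by the substitution $y_\gamma=0$, which we write as $F\mapsto F^\gamma$.

Let $u(i,\cdot)$ be the least term of $F_i$. Then
$$F_i=u(i,\cdot)\,\bar F_i,\qquad \bar F_i=\prod_\pi\pi^{m_\pi(i)},\tag{3.1}$$
where $\pi$ runs through the monic primes dividing at least one $F_i$. These primes need not be proper. Since $p>0$, they have no real zeros and hence have constant sign.

PROPOSITION 3.1. *The CG-mixture $P$ is $G$-Markovian if and only if the following four conditions hold.*

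(a) *Every $s(\pi)$ is complete.*

(b) *Every $m_\pi$ depends only on $i_{D(s(\pi))}$.*

(c) *Every $m_\pi$ is $G$-additive.*

(d) *The function $u$ is a product of proper potentials on complete sets, each with one term in every cell.*

PROOF. Suppose that $P$ is $G$-Markovian. By (1.3), a prime with $\gamma\in s(\pi)$ cannot divide a nonzero sum which is free of $y_\gamma$.

If $\gamma,\mu\in\Gamma$ are nonadjacent, then $F_i\,(F_i^{\gamma})^\mu=F_i^\gamma F_i^\mu$. A prime with both $\gamma$ and $\mu$ in $s(\pi)$ divides neither factor on the right, so it does not divide $F_i$. This proves (a).

Let $\delta\in\Delta$ be nonadjacent to some $\gamma\in s(\pi)$, and let $i$ and $i'$ differ only at $\delta$. Then $F_iF_{i'}^\gamma=F_{i'}F_i^\gamma$, so $m_\pi(i)=m_\pi(i')$. This proves (b).

For two nonadjacent discrete vertices the Markov property gives $F_iF_{i'''}=F_{i'}F_{i''}$, in the notation of Section 1. Unique factorization then yields (c).

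Conditions (a)–(c) make each function $m_\pi(i)\log|\pi(y)|$ $G$-additive, where $|\pi(y)|$ is the absolute value. Under these conditions, therefore, $\log p$ is $G$-additive if and only if $\log u$ is. Since $\log u$ has degree at most two in $y$, (1.1) shows that this is equivalent to (d). Both implications follow. □

Because of (d), it will be enough to factorize $\bar p(i,y)=\bar F_i(y)$. For an individual distribution this is a finite problem.

COROLLARY 3.2. *A $G$-Markovian CG-mixture is $G$-representable if and only if there are nonnegative integer functions $m_{\pi,C}(i_C)$, indexed by the primes $\pi$ and the complete sets $C\supset s(\pi)$, such that $\sum_Cm_{\pi,C}=m_\pi$ and every product $\prod_\pi\pi^{m_{\pi,C}(i_C)}$ is proper.*

PROOF. Sufficiency follows from (d) and Lemma 2.2. For necessity, take a proper factorization of $p$ and make each factor monic in every cell. The resulting product is $\bar F_i$. Every exponent of a factor is an exponent of $\bar F_i$, so the factors belong to $\mathscr R_\Lambda$. Their prime decompositions supply the functions $m_{\pi,C}$. □

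The criterion shows two possible obstructions. The multiplicities may fail to split, as in Example 2.4, or every splitting may leave a negative coefficient, as in Example 2.3. Allowing signed potentials removes the second obstruction, and we can say exactly when the first is absent.

THEOREM 3.3. *The following are equivalent:*

(i) *Every $G$-Markovian CG-mixture has a signed factorization.*

(ii) *$G_{D(\gamma)}$ is triangulated for every $\gamma\in\Gamma$.*

*In that case the potentials can be chosen to be strictly positive functions.*

PROOF. Example 2.4 and Lemma 2.5 show that (i) implies (ii).

For the converse we first show the following. If $m$ is a nonnegative integer function which is additive with respect to a triangulated graph, then $m$ is a sum of nonnegative integer functions on complete sets. The argument is dual to the extension theorem of Vorob'ev (1962). There is a vertex $\delta$ whose closure is complete [Dirac (1961)]. Let $m'$ be the minimum of $m$ over the coordinate $\delta$. By additivity, the effect of changing this coordinate depends only on the coordinates in $\mathrm{cl}(\delta)$. Thus $m-m'$ is a nonnegative integer function of $i_{\mathrm{cl}(\delta)}$. It follows that $m'$ is additive. It is also a nonnegative integer function free of $i_\delta$, so induction on the number of vertices applies.

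Under (ii), each graph $G_{D(s(\pi))}$ is triangulated. By (b) and (c) we may write $m_\pi=\sum_Cm_{\pi,C}$, with nonnegative integer functions on complete sets $C\subset D(s(\pi))$. The sets $C\cup s(\pi)$ are complete by (a). Choose $\varepsilon_\pi=\pm1$ so that $\varepsilon_\pi\pi$ is a positive function. The potentials $(\varepsilon_\pi\pi)^{m_{\pi,C}}$, together with those in (d), have product $p$. □

For ordinary Gaussian mixtures, Proposition 3.1 also limits how much of the graph the mixing can affect.

COROLLARY 3.4. *Let $\Delta=\varnothing$, and let $P$ be a $G$-Markovian mixture of $k$ Gaussian distributions. Then every component belongs to $\mathscr M(G)$. Moreover, there are at most $\log_2k$ complete sets such that each variable outside their union has the same conditional distribution, given the other variables, in all components.*

PROOF. Each exponent of the density $F$ is a sum of exponents of the factors in (3.1). By (a) and (d) it contains no product $y_\gamma y_\mu$ of nonadjacent variables. This proves the first assertion.

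For the second we must cover $s(F)$. Take a minimal family $\pi_1,\dots,\pi_n$ of prime factors whose sets $s(\pi_l)$ cover $s(F)$. Each $s(\pi_l)$ contains a vertex which lies in none of the other $n-1$ sets. So there is a monomial in $y$ whose coefficient varies among the exponents of $\pi_l$, and which does not occur in the exponents of the other $n-1$ primes. Project all exponents onto the coefficients of these $n$ monomials. The Newton polytope of a product is the Minkowski sum of those of its factors. The projected Newton polytope of $F$ thus has an $n$-dimensional box as a Minkowski summand, and it has at least $2^n$ vertices. Hence $k\ge2^n$. □

**4. Mixtures with few components.** The matrix in Example 2.3 has ten terms in all. We first show that no smaller matrix can serve the same purpose.

LEMMA 4.1. *Let $(M_{ab})$ be a matrix of proper sums with $M_{ab}M_{a'b'}=M_{ab'}M_{a'b}$ for all indices, and suppose that $\sum_{a,b}|M_{ab}|\le9$. Then $M_{ab}=f_ag_b$ for proper sums $f_a$ and $g_b$. These can be taken free of every variable which is absent from the matrix.*

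PROOF. The last assertion follows from the first by setting the absent variables equal to zero. The least terms of the entries satisfy the same relations as the entries, and they are invertible. They therefore factorize as required, and we may assume that all entries are monic.

The result is trivial if there is only one row or one column. If some $M_{a_0b_0}=1$, then $M_{ab}=M_{ab_0}M_{a_0b}$. In the remaining case every entry has at least two terms. The matrix is then $2\times2$, and at least three entries are binomials. After permuting rows and columns we have
$$(1+t)M_{11}=(1+t')(1+t''),\qquad |M_{11}|\le3,$$
where $M_{00}=1+t$, $M_{01}=1+t'$ and $M_{10}=1+t''$.

Suppose that $M_{11}=1+t'''$. The largest terms give $tt'''=t't''$, and then $t+t'''=t'+t''$. Hence $(t-t')(t-t'')=0$. So the two columns are equal or the two rows are equal, and the matrix factorizes.

Suppose that $M_{11}$ has three exponents, forming a set $E$, and let $t=ce^r$. The exponents on the left form the set $E\cup(E+r)$, which can have at most four elements. This forces $E=\{0,r,2r\}$. The product then has exponents $0,r,2r,3r$, so $t'$ and $t''$ have exponents $r$ and $2r$ in some order. With $z=e^r$ we obtain a polynomial identity
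$$(1+cz)M_{11}=(1+c'z)(1+c''z^2),\qquad c,c',c''>0.$$
Putting $z=-1/c$ gives $c'=c$. Then $M_{11}=1+c''z^2$ has only two terms, a contradiction. □

The proof also shows that a product of two monic proper binomials determines the unordered pair of factors. In the rest of this section $P$ is a $G$-Markovian CG-mixture, with the notation of Section 3.

LEMMA 4.2. (i) *Let $F$ be a monic proper divisor in $\mathscr R_\Lambda$ of some $\bar F_i$, with $|F|\le9$. If $\gamma,\mu\in\Gamma$ are nonadjacent, then $F=fg$ for monic proper sums with $\mu\notin s(f)$ and $\gamma\notin s(g)$.*

(ii) *Let $\delta\in\Delta$ and $\gamma\in\Gamma$ be nonadjacent, and let $i$ and $i'$ differ only at $\delta$. If $|F_i|+|F_{i'}|\le9$, then $\bar F_i=ch$ and $\bar F_{i'}=c'h$ for monic proper sums with $\gamma\notin s(c)\cup s(c')$.*

PROOF. (i) Let $f^*$ be the product of the prime factors of $F$ with $\gamma\in s(\pi)$, and let $g^*$ be the product of the others. Then $g^*$ is free of $y_\gamma$, and by Proposition 3.1(a), $f^*$ is free of $y_\mu$. Expand $f^*$ in $\gamma$-slices and $g^*$ in $\mu$-slices:
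$$F=\sum_{r,r'}f^*_{[r]}\,g^*_{[r']}\,e^{r+r'}.$$
Different pairs $(r,r')$ contribute different exponents. The products $f^*_{[r]}g^*_{[r']}$ are therefore proper, and they have $|F|$ terms in all. Lemma 4.1 rewrites them as $f_rg_{r'}$, with proper factors free of $y_\gamma$ and $y_\mu$. Let $f$ and $g$ be the monic versions of $\sum f_re^r$ and $\sum g_{r'}e^{r'}$.

(ii) By Proposition 3.1(b), the primes with $\gamma\in s(\pi)$ contribute the same product $h^*$ to $\bar F_i$ and to $\bar F_{i'}$. The two cofactors are free of $y_\gamma$. The $\gamma$-slices of $\bar F_i$ and of $\bar F_{i'}$ thus form the two rows of a matrix satisfying the hypotheses of Lemma 4.1. Write these rows as $(\tilde ch_r)$ and $(\tilde c'h_r)$, with proper factors free of $y_\gamma$. Take for $c$, $c'$ and $h$ the monic versions of $\tilde c$, $\tilde c'$ and $\sum h_re^r$. □

LEMMA 4.3. *A sum $F$ as in Lemma 4.2(i) is a product of monic proper sums $f$ for which $s(f)$ is complete.*

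PROOF. We use induction on $|F|$. If $s(F)$ is not complete, apply Lemma 4.2(i) to two nonadjacent members of $s(F)$. By (1.3) neither factor equals 1, so by (1.2) both have fewer terms than $F$. Their exponents are exponents of $F$, so both are again divisors of $\bar F_i$ in $\mathscr R_\Lambda$. The induction hypothesis applies to each of them. □

Lemma 4.3 treats one cell at a time. For order at most four, the factorizations in different cells can be made compatible.

LEMMA 4.4. *If $P$ has order at most 4, then*
$$\bar F_i=\prod_\rho\rho^{\,n_\rho(i)},$$
*where each $\rho$ is monic and proper, $s(\rho)$ is nonempty and complete, and $n_\rho$ is a $\{0,1\}$-valued function of $i_{D(s(\rho))}$. If the order is at most 2, each $n_\rho$ is in addition $G$-additive.*

PROOF. We define the *pieces* of a monic proper sum $F$ with $|F|\le4$. The sum 1 has no pieces. If $F$ is the product of two monic proper binomials $b$ and $b'$ with $s(b)\ne s(b')$, its pieces are $b$ and $b'$. They are unique by the remark after Lemma 4.1. Otherwise $F$ is its own only piece. Let $\rho$ run through the pieces of all the $\bar F_i$, and put $n_\rho(i)=1$ if $\rho$ is a piece of $\bar F_i$ and $n_\rho(i)=0$ if not.

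We need one observation. Suppose that $F=ch$, where $c$ and $h$ are monic and proper, $c\ne1$, and $\gamma\in s(h)\setminus s(c)$. Then $h$ has at least two $\gamma$-slices, and by (1.2)
$$4\ge|F|=\sum_r|c\,h_{[r]}|\ge\sum_r\bigl(|c|+|h_{[r]}|-1\bigr).$$
Hence $c$ and $h$ are binomials, and they are the pieces of $F$.

If $s(\rho)$ contained two nonadjacent vertices for some piece $\rho$ of $\bar F_i$, Lemma 4.2(i) and the observation would show that $\bar F_i$ has two pieces, neither of which involves both vertices. So $s(\rho)$ is complete.

The observation also implies that, whenever $F=ch$ with monic proper factors and $\gamma\notin s(c)$, the pieces of $F$ involving $y_\gamma$ are those of $h$ involving $y_\gamma$. Indeed, the cases $c=1$ and $\gamma\notin s(h)$ are trivial. In the remaining case $h$ is a binomial, and so is its own only piece. Now let $\delta$ be nonadjacent to some $\gamma\in s(\rho)$. Lemma 4.2(ii) shows that $n_\rho$ does not change with $i_\delta$. Thus $n_\rho$ depends only on $i_{D(s(\rho))}$.

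Finally, let the order be at most 2. Give each of two nonadjacent discrete coordinates two values, and keep the other coordinates fixed. The four sums $\bar F_i$ form a matrix to which Lemma 4.1 applies. They therefore equal $f_ag_b$, with factors which we may take monic and proper. By (1.2), either both $f_a$ or both $g_b$ equal 1. On these four cells $\bar F_i$, and hence $n_\rho$, depends on only one of the two coordinates. So $n_\rho$ is $G$-additive. □

**5. Representability of Markovian mixtures.** One more lemma is needed for the main theorem. Example 2.4 shows that a chordless cycle of any length can prevent a nonnegative additive function from splitting. For functions taking only the values 0 and 1, it turns out that only cycles of length four matter.

LEMMA 5.1. *Let $H$ be a graph on discrete vertices without chordless four-cycles, and let $n$ be an $H$-additive function with values in $\{0,1\}$. Then $n$ is a sum of indicators of events $\{i:i_C=i^0_C\}$ with $C$ complete.*

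PROOF. Let $n(i^0)=1$. It suffices to find a complete $C$ such that $n(i)=1$ whenever $i_C=i^0_C$. Subtracting the indicator of this event leaves a function of the same kind with fewer ones, and we can repeat the step.

Expand $n$ about $i^0$ as in (1.1). Let $\mathscr S$ be the family of nonempty sets $S$ with $n_S\not\equiv0$. Its members are complete, and any complete $C$ meeting all of them will do. We claim that $\mathscr S$ has the following property.

(∗) If $\alpha\in S\in\mathscr S$ and $\beta\in S'\in\mathscr S$ are distinct and nonadjacent, then $S\cup S'$ contains a common neighbour of $\alpha$ and $\beta$.

Suppose not. Then $S'\cap\mathrm{cl}(\alpha)=\varnothing$ and $S\cap\mathrm{cl}(\beta)=\varnothing$, so in particular $S$ and $S'$ are disjoint. Since $n_S\not\equiv0$, there is a cell $j$, equal to $i^0$ outside $S$, at which resetting the coordinate $\alpha$ to $i^0_\alpha$ changes $n$. There is a corresponding cell $j'$ for $S'$ and $\beta$. Consider the cell which equals $j$ on $S$, $j'$ on $S'$, and $i^0$ elsewhere. The effect of resetting a coordinate depends only on the coordinates in its closure, so each of the two resettings changes $n$ at this cell. If the value there is $v$, additivity gives the value $2(1-v)-v\in\{2,-1\}$ after both resettings. This is impossible, and (∗) is proved.

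We now show, by induction on the number of members, that every family of nonempty complete sets with property (∗) is met by a single complete set. The empty family is trivial. Choose a member $S_0$, and let $C$ be a complete set meeting all the other members. We may assume that $C\cap S_0=\varnothing$. The sets $\mathrm{bd}(\omega)\cap C$, $\omega\in S_0$, are nested, since two incomparable ones would give a chordless four-cycle. Choose $\omega\in S_0$ for which this set is largest.

Every other member $S$ meets $\mathrm{cl}(\omega)$. To see this, take $\alpha\in S\cap C$. If $\alpha$ is not adjacent to $\omega$, it has no neighbour in $S_0$. Property (∗), applied to $\alpha$ and $\omega$, then gives a neighbour of $\omega$ in $S$.

The sets $S\cap\mathrm{cl}(\omega)$, $S\ne S_0$, again have property (∗). Indeed, two distinct nonadjacent vertices of $\mathrm{cl}(\omega)$ are both neighbours of $\omega$. Any common neighbour of theirs must lie in $\mathrm{cl}(\omega)$, since otherwise the four vertices form a chordless cycle. By induction, these sets are met by a complete set $C'$, which we may take inside $\mathrm{cl}(\omega)$. Then $C'\cup\{\omega\}$ is complete and meets every member of the original family. □

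Let $\kappa(G)$ be the smallest order of a $G$-Markovian CG-mixture which is not $G$-representable, with $\kappa(G)=\infty$ if there is no such mixture. Drawing discrete vertices as dots and continuous vertices as circles, we name four graphs.

| Name | Graph |
|---|---|
| $H_2$ | a continuous vertex joined to all vertices of a chordless four-cycle of discrete vertices |
| $H_3$ | ● — ○ — ● |
| $H_5$ | ○ — ○ — ● |
| $H_{10}$ | ○ — ○ — ○ |

THEOREM 5.2. *For every graph $G$ with discrete and continuous vertices, and for any numbers $|\mathscr I_\delta|\ge2$ of levels,*
$$\kappa(G)=\min\bigl\{k\in\{2,3,5,10\}:H_k\text{ is an induced subgraph of }G\bigr\},$$
*where the minimum of the empty set is $\infty$.*

PROOF. Denote the right-hand side by $k^*$. Examples 2.3 and 2.4, together with Lemmas 2.2 and 2.5, give $\kappa(G)\le k^*$.

Now let $P$ be a $G$-Markovian CG-mixture of order less than $k^*$. By Lemma 2.2 and Proposition 3.1(d), it is enough to write $\bar p$ as a product of proper potentials on complete sets.

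If $k^*=2$, the order is one and $\bar p=1$.

If $k^*=3$, the order is at most 2, and no $G_{D(\gamma)}$ has a chordless four-cycle. By Lemmas 4.4 and 5.1, each $n_\rho$ is a sum of indicators of events $\{i_C=i_C^0\}$, with $C\subset D(s(\rho))$ complete. Raising $\rho$ to such an indicator gives a proper potential on the complete set $C\cup s(\rho)$. The product of all these potentials is $\bar p$.

If $k^*=5$, the order is at most 4. Since $H_3$ does not occur, every $D(\gamma)$ is complete. Each factor $\rho^{n_\rho}$ in Lemma 4.4 is then a proper potential on the complete set $s(\rho)\cup D(s(\rho))$.

If $k^*\ge10$, neither $H_3$ nor $H_5$ occurs. A discrete neighbour of a continuous vertex $\gamma$ is then adjacent to all other neighbours of $\gamma$. Let $B_1,\dots,B_T$ be the connected components of $G_\Gamma$. It follows that $D(\gamma)=\mathrm{bd}(B_t)$ for every $\gamma\in B_t$, and that this set is complete. By Proposition 3.1(a), each $s(\pi)$ lies in a single $B_t$. Hence
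$$\bar F_i=\prod_{t=1}^TF_{i,t},\qquad F_{i,t}=\prod_{\pi:\,s(\pi)\subset B_t}\pi^{m_\pi(i)},$$
and by Proposition 3.1(b), $F_{i,t}$ depends on the cell only through $i_{\mathrm{bd}(B_t)}$. These factors are monic and involve disjoint sets of variables. The terms of $F_{i,t}$ are therefore exactly those terms of $\bar F_i$ which involve only $y_{B_t}$. In particular, $F_{i,t}$ is proper and $|F_{i,t}|\le|F_i|$.

When $k^*=\infty$, $H_{10}$ does not occur either. Then $B_t$ is complete, and $F_{i,t}$ is a proper potential on the complete set $\mathrm{cl}(B_t)$. When $k^*=10$, we have $|F_{i,t}|\le9$. For each value of $i_{\mathrm{bd}(B_t)}$ choose a factorization of $F_{i,t}$ as in Lemma 4.3. Collecting the factors $f$ with a given set $s(f)=S$ yields a proper potential on the complete set $S\cup\mathrm{bd}(B_t)$. The product of these potentials, over all $S$ and $t$, is $\bar p$. □

A graph has no induced path on three vertices exactly when its connected components are complete. The purely continuous case therefore reads as follows.

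COROLLARY 5.3. *Let $\Delta=\varnothing$. Every $G$-Markovian mixture of at most nine regular Gaussian distributions is $G$-representable. If some connected component of $G$ is not complete, there is a $G$-Markovian mixture of ten Gaussian distributions, all with unit covariance matrix, which is not $G$-representable.*

The case $\kappa(G)=\infty$ can be expressed through collapsibility. Theorem 5.4 of Frydenberg (1990) implies that, for $A\supset\Delta$, the equality $\mathscr M(G)_A=\mathscr M(G_A)$ holds if and only if $V\setminus A$ is a simplicial collection.

COROLLARY 5.4. *The following are equivalent:*

(i) *Every $G$-Markovian CG-mixture is $G$-representable.*

(ii) *Every $G$-Markovian CG-mixture of order at most ten is $G$-representable.*

(iii) *Every continuous vertex has a complete boundary.*

(iv) *$\mathscr M(G)$ is collapsible onto every $A\supset\Delta$.*

PROOF. Condition (iii) says that none of the four graphs is an induced subgraph of $G$. So (i), (ii) and (iii) are equivalent by Theorem 5.2. Under (iii), the last part of the proof of that theorem shows that every connected set of continuous vertices has a complete closure. This gives (iv). Taking $A=V\setminus\{\gamma\}$ in (iv) gives (iii). □

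EXAMPLE 5.5 (Example 2.4 continued). Let $n=4$. Adding either chord to the cycle gives a graph with $\kappa=3$, with respect to which the mixture is still Markovian. Since the mixture has order 2, it is representable with respect to both enlarged graphs. Each of its two pairwise conditional independencies is thus a separation in some graphical interaction model with hidden variables. No such model exhibits the two together.

We close with the homogeneous case, in which all components in all cells share one covariance matrix. The counterexamples of Section 2 are homogeneous. Also, the CG-distribution constructed in Lemma 2.2 has only covariance matrices which occur in the given mixture, because no cancellation takes place between proper sums. Theorem 5.2 and its corollaries therefore remain true when both the mixtures and the representing CG-distributions are required to be homogeneous.
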